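# LAURENT SERIES FOR NONSTATIONARY POLICIES IN DISCRETE DYNAMIC PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** For Markovian decision processes with finitely many states and actions, Miller and Veinott [9] expand the expected discounted return of a stationary policy in a convergent Laurent series in the interest rate $\rho$, continuing the two-term expansion of Blackwell [4]. A policy in those papers, and in this one, is any sequence of nonrandomized decision rules, but only the constant sequences are expanded there. This paper determines which of the others can be. We show that the return from a given initial distribution has a convergent Laurent series at $\rho=0$ if and only if the expected rewards in successive periods are periodic up to a geometrically small error. In every other case the return cannot be continued analytically across any point of the circle $|1+\rho|=1$. No recurrence assumption is needed. We deduce that a policy has a Laurent series for every reward function exactly when its probability of deviating from some periodic policy at time $N$ is geometrically small in $N$.

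For a process with one state, the dichotomy is Szegő's theorem [11]: a power series with finitely many distinct coefficients either has eventually periodic coefficients or has the unit circle as a natural boundary. That theorem has been extended to bounded coefficients with finitely many limit points ([6], Theorem 5.2) and to coefficients drawn from finitely many linear recurrent sequences of a special kind [7]. For finitely many values, the period can be bounded in terms of the arc of continuation [5]. The related Pólya–Carlson theorem has been extended to certain algebraic coefficients with subexponential denominators [2].

These results rest on some discreteness of the coefficients. Expected rewards, however, are formed from products of noncommuting Markov matrices. They can be dense in an interval, and for rational data their denominators can grow geometrically. What survives is that their blocks of a given length lie in finitely many linear spaces, whose dimension is at most the number of states. Our proof is an induction on that dimension.

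**2. Preliminaries.** A process has states $1,\cdots,S$ and is observed at times $0,1,\cdots$. In state $s$ an action $a$ is selected from a finite set $A_s$. It earns the reward $r(s,a)$ and determines the distribution of the next state. Each decision rule $f\in F=\times_s A_s$ thus gives a column vector $r(f)$ of rewards and a Markov matrix $P(f)$. A *policy* is a sequence $\pi=(f_0,f_1,\cdots)$ in $F$. Write $P^N(\pi)=P(f_0)\cdots P(f_{N-1})$, $\beta=(1+\rho)^{-1}$, and $V_\rho(\pi)=\sum_{N\ge0}\beta^NP^N(\pi)r(f_N)$.

For a real row vector $z$ put $\|z\|=\sum_s|z(s)|$, so that $\|zP(f)\|\le\|z\|$. The *reward stream* and the *return* of $\pi$ from $z$ are

$$u_N=zP^N(\pi)r(f_N),\qquad U(\beta)=\sum_{N=0}^\infty u_N\beta^N=zV_\rho(\pi).$$

Usually $z$ is an initial distribution, but we allow any real $z$. Call $u$ *essentially periodic* if $u_N=y_N+O(\theta^N)$ for some periodic sequence $y$ and some $0<\theta<1$.

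We shall study $u$ through two-sided limits of its translates. Let $E$ be the shift, $(Eb)_N=b_{N+1}$. Convergence of sequences is always termwise, and we pass to subsequences without changing notation. One-sided numerical sequences are extended by zero.

Fix a nonempty open subset $J$ of the unit circle that is closed under conjugation. For a function $\phi$ on the circle let $\hat\phi(N)=\int\phi(\omega)\omega^N\,d\omega$, where $d\omega$ is normalized arc length. Let $B$ be the set of bounded real two-sided sequences $b$ such that

$$\sum_N b_N\hat\phi(N)=0\quad\text{for every smooth }\phi\text{ with support in }J.$$

Then $B$ is a linear space, closed under translation and under uniformly bounded limits. Our first lemma is standard; for part (a) compare [6], Theorem 4.2.

LEMMA 1. (a) *If $b\in B$ decays geometrically as $N\to\infty$, or as $N\to-\infty$, then $b=0$.*

(b) *If $b$ is real and bounded, $D$ is a real polynomial without zeros in $J$, and $D(E)b\in B$, then $b\in B$.*

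(c) *If $b\in B$ and $b_N=\sum_{\omega^q=1}c_\omega\omega^N$, then $c_\omega=0$ for $\omega\in J$.*

PROOF. For (a), let $\psi$ be smooth and supported in a small arc about 1. The function $\sum_N b_N\hat\psi(N)\beta^N$ is analytic in an annulus adjacent to the unit circle, is continuous up to that circle, and vanishes on an arc of $J$. By the reflection principle it vanishes identically, so $b_N\hat\psi(N)=0$. For each $N$ we may choose $\psi$ with $\hat\psi(N)\ne0$.

For (b), test $D(E)b$ against $\phi(\omega)/D(\bar\omega)$. Part (c) follows from $\sum_N\omega^N\hat\phi(N)=\phi(\bar\omega)$.

The next two lemmas magnify a sequence that is small, but not geometrically small, into a nonzero element of $B$. They give a uniform version of the renormalized limits of Agmon [1], which are discussed by Breuer and Simon [6]. We use the binomial weights of Euler summation. Let

$$g_m(N)=\binom{2m}{m+N}\Big/\binom{2m}{m},\qquad \Phi_m(v,\omega)=\sum_{|N|\le m}g_m(N)v_N\omega^N .$$

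LEMMA 2. *Let $K\subset J$ be compact.*

(a) *There are $C,c>0$ such that $|\Phi_m(b,\omega)|\le Ce^{-cm}\sup_N|b_N|$ for all $b\in B$, $\omega\in K$, and $m\ge1$.*

(b) *Let $\Delta$ be an open set containing $J$ and the open unit disc. There is a $c>0$, depending only on $K$ and $\Delta$, such that $\max_{\omega\in K}|\Phi_m(E^mv,\omega)|=O(e^{-cm})$ whenever $\sum_{N\ge0}v_N\beta^N$ is the Taylor series of a function $G$ analytic in $\Delta$.*

PROOF. Recall that $\binom{2m}{m}\ge4^m/(2m+1)$. For (a), the function $\Gamma(\eta)=\binom{2m}{m}^{-1}|1+\eta/\omega|^{2m}$ has $\hat\Gamma(N)=g_m(N)\omega^N$. Choose a smooth $\psi$ supported in $J$ and equal to 1 near $K$, and put $\phi=(1-\psi)\Gamma$. Then $\Phi_m(b,\omega)=\sum_N b_N\hat\phi(N)$. On the support of $1-\psi$ we have $|1+\eta/\omega|\le2-\epsilon$, with $\epsilon>0$ independent of $\omega\in K$. Hence $\phi$ and its first two derivatives are $O(e^{-cm})$, and so is $\sum_N|\hat\phi(N)|$.

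For (b), Cauchy's formula gives

$$\omega^m\binom{2m}{m}\Phi_m(E^mv,\omega)=\frac1{2\pi i}\oint G(\beta)\Big(1+\frac\omega\beta\Big)^{2m}\frac{d\beta}{\beta}.$$

Integrate over the boundary of the disc $\{\beta:|\beta+\omega|\ge(2-\epsilon)|\beta|\}$. When $\epsilon=0$, every point of this disc other than $\omega$ is in the open unit disc. So for some $\epsilon>0$ the disc lies in $\Delta$ for all $\omega\in K$. The integral is then $O((2-\epsilon)^{2m})$, which proves (b).

LEMMA 3. *Let $v^1,v^2,\cdots$ be uniformly bounded real sequences, let $m_k\to\infty$, and suppose $|v_0^k|\ge e^{-m_k/k}$. Suppose that for each compact $K\subset J$ there is a $c>0$ with $\max_{\omega\in K}|\Phi_{m_k}(v^k,\omega)|\le e^{-cm_k}$ for all large $k$. (By Lemma 2 this holds if every $v^k$ is in $B$.) Then there are integers $n_k=o(m_k)$ and numbers $\lambda_k>0$ such that a subsequence of $\lambda_kE^{n_k}v^k$ converges to a nonzero element of $B$.*

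PROOF. Let $\mu_k$ be the maximum of $g_{m_k}(N)|v_N^k|$, attained at $N=n_k$. Then $\mu_k\ge e^{-m_k/k}$. Since

$$g_m(N)=\prod_{i=1}^{|N|}\Big(1-\frac{2i-1}{m+i}\Big)\le e^{-N^2/(2m)},\qquad |N|\le m,$$

we have $n_k=o(m_k)$. The product formula then shows that $g_{m_k}(n_k+N)/g_{m_k}(n_k)\to1$ for each $N$.

The sequences $b_N^k=\mu_k^{-1}g_{m_k}(n_k+N)v^k_{n_k+N}$ are bounded by 1 and have $|b_0^k|=1$. Let $b$ be a limit of them. If $\phi$ is smooth with support in $J$, then

$$\sum_N b_N^k\hat\phi(N)=\mu_k^{-1}\int\phi(\omega)\,\omega^{-n_k}\Phi_{m_k}(v^k,\omega)\,d\omega\to0 .$$

Thus $b\in B$ by dominated convergence. Taking $\lambda_k=g_{m_k}(n_k)/\mu_k$ completes the proof.

A *word* is a two-sided sequence $w$ in $F$. Given a real polynomial $Q$, the *$Q$-output of $z$ along $w$ from time $a$* is the sequence $(Q(E)u)_N$, $N\ge a$, where

$$z_N=zP(w_a)\cdots P(w_{N-1}),\qquad u_N=z_Nr(w_N).$$

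Its $N$th term has the form $z_Nh(E^Nw)$, where the vector $h(w)$ depends only on $Q$ and $w_0,\cdots,w_{\deg Q}$. In particular, the output is bounded by a constant times $\|z\|$, uniformly in $w$ and $a$.

For a finite interval $I$ of integers with left end $a$, let $L_Q(w,I)$ be the space of restrictions to $I$ of these outputs. Its dimension is at most $S$. We say that a two-sided sequence $b$ *fits* $(w,Q)$ if $b|_I\in L_Q(w,I)$ for every $I$. Three observations will be used repeatedly.

(i) If $b$ fits $(w,Q)$, then for each $a$ there is a single $z$ whose output from time $a$ agrees with $b$ for all $N\ge a$. Indeed, the vectors that serve on $[a,n]$ form nonempty affine subspaces that decrease with $n$, and such a sequence is eventually constant.

(ii) If $w^k\to w$, $b^k\to b$, and for each $I$ we have $b^k|_I\in L_Q(w^k,I)$ for large $k$, then $b$ fits $(w,Q)$. This is because $F$ is finite, so that $L_Q(w^k,I)=L_Q(w,I)$ for large $k$.

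(iii) If $I'$ is obtained by lengthening $I$ to the right by at least $\deg D$, then $D(E)$, followed by restriction, maps $L_Q(w,I')$ onto $L_{DQ}(w,I)$. Hence $D(E)b$ fits $(w,DQ)$ whenever $b$ fits $(w,Q)$.

**3. Finding a period.** We begin by finding one periodic limit. The classes in the following proof go back to Blackwell's decomposition of nonhomogeneous chains [3], and a related splitting over minimal sets appears in Morris [10]. The quadratic function is of the kind used by Touri and Nedić [12]. The last step adapts the proof of Schwartzman's theorem on positively expansive homeomorphisms; see [8].

LEMMA 4. *If $b\in B$ fits some $(w,Q)$, then some limit of translates of $b$ is periodic.*

PROOF. By (i), $b$ is an output from time 0, with state vectors $z_0,z_1,\cdots$. Their norms decrease to a limit $\ell$. Let $\Omega$ be the set of limits of the translates $E^n(w_N,z_N)_{N\ge0}$ as $n\to\infty$. It is nonempty, compact, and shift invariant. We again write its elements as $x=(w_N,z_N)$, now with $N$ ranging over all integers. They satisfy $z_{N+1}=z_NP(w_N)$ and $\|z_N\|=\ell$. The output $b(x)_N=z_Nh(E^Nw)$ is a limit of translates of $b$, and so belongs to $B$. If $\ell=0$ this output is zero and we are done. Assume $\ell>0$. As the norm is constant, no cancellation occurs, so that componentwise

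$$|z_{N+1}|=|z_N|P(w_N).\tag{1}$$

*Step 1: the supports.* Let $\kappa$ be the least integer such that, for some $x\in\Omega$, every $z_N$ has at most $\kappa$ nonzero components. Such $x$ form a closed invariant set. Let $M$ be a minimal nonempty closed invariant subset of it. Every forward orbit in $M$ is dense in $M$.

We claim that the nonzero components of the $z_N$ are bounded away from zero on $M$. Let $\alpha$ be the least positive transition probability. By (1), if $z_0$ has a nonzero component of modulus at most $\epsilon$, then $z_{-i}$ has one of modulus at most $\alpha^{-i}\epsilon$. If $\epsilon$ could be arbitrarily small, a limit point $x$ would have at most $\kappa-1$ nonzero components at every time $N\le0$. A limit of $E^{-n}x$ would then contradict the choice of $\kappa$. This proves the claim, and shows that the support of $z_0$ is locally constant on $M$.

*Step 2: the classes.* For $x\in M$ let $G_n(x)$ be the graph whose vertices are the pairs $(N,s)$ with $0\le N\le n$ and $z_N(s)\ne0$. Join $(N,s)$ to $(N+1,t)$ when $P(w_N)_{st}>0$. By (1), every connected component meets every level. The number $\nu_n(x)$ of components is locally constant in $x$ and nonincreasing in $n$. Deleting level 0 shows that $\nu_n(Ex)\ge\nu_{n+1}(x)$.

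Put $\nu=\min_n\nu_n$. The set $\{x':\nu(x')\ge\nu(x)\}$ is closed and contains the forward orbit of $x$, so it is $M$. Hence $\nu$ is constant, and by compactness $\nu_{n_0}=\nu$ on $M$ for some $n_0$.

The components of $G_{n_0}(x)$ partition the support of $z_0$ into sets that we call the *classes* of $x$. These are locally constant. Since $\nu_{n_0}(x)=\nu_{n_0+1}(x)=\nu_{n_0}(Ex)$, taking successors is a bijection from the classes of $x$ to those of $Ex$. Thus multiplication by $P(w_0)$ preserves the class sums of any vector carried by the support of $z_0$. In particular, the class sums of $z_0$ take only finitely many values along an orbit. By continuity the same is true on $M$, so these sums are locally constant.

Let $Z(x)$ be the space of vectors carried by the support of $z_0$ whose class sums all vanish. We have shown that $Z(x)P(w_0)\subset Z(Ex)$, and that

$$z_0'-z_0\in Z(x)\quad\text{for all }x'\in M\text{ sufficiently near }x.\tag{2}$$

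For $\zeta\in Z(x)$ let $\chi(x,\zeta)=\sum_s\zeta(s)^2/|z_0(s)|$ and $\zeta'=\zeta P(w_0)$. By (1),

$$\chi(x,\zeta)-\chi(Ex,\zeta')=\sum_{s,t}|z_0(s)|P(w_0)_{st}\Big(\frac{\zeta(s)}{|z_0(s)|}-\frac{\zeta'(t)}{|z_1(t)|}\Big)^2,$$

all sums being taken over the supports. If $\chi$ does not decrease in $n_0$ steps, then $\zeta/|z_0|$ is constant on each class, whence $\zeta=0$. By compactness, $n_0$ steps multiply $\chi$ by at most a fixed factor less than 1. Consequently the output of every $\zeta\in Z(x)$ decays geometrically.

*Step 3: nearby outputs.* We show that there are $\delta,c,C>0$ such that, for all $x,x'\in M$ and $m\ge0$, the difference $d=b(x)-b(x')$ satisfies

$$\max_{|N|\le m}|d_N|\le\delta\quad\Longrightarrow\quad|d_0|\le Ce^{-cm}.\tag{3}$$

If not, take a counterexample with $\delta=c=1/k$ and $C=k$ for each $k$. Then $m_k\to\infty$. By Lemma 3 we obtain, after translation, points $x^k\to x$ and $x'^k\to x'$ in $M$ whose differences satisfy $d^k\to0$ and $\lambda_kd^k\to v$, where $0\ne v\in B$. Thus $b(x)=b(x')$, and

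$$d^k=[b(x^k)-b(x)]-[b(x'^k)-b(x')].$$

Fix $n$. By (2), for large $k$ the restriction of $d^k$ to $[0,n]$ is the output of a vector in $Z(x)$ along $w$ minus the output of a vector in $Z(x')$ along $w'$. Such restrictions form a linear space, so the same is true of $v$. As in (i), one pair of vectors serves for all $n$. Hence $v$ decays geometrically, contrary to Lemma 1(a). This proves (3).

*Step 4: periodicity.* There is an $m$ such that, for every difference $d$ as above, $|d_N|\le\delta$ on $[0,m]$ implies $|d_{-1}|\le\delta$. Otherwise compactness would give a difference with $|d_{-1}|\ge\delta$ and $|d_N|\le\delta$ for all $N\ge0$. By (3) it would decay geometrically, again contrary to Lemma 1(a).

Now take $x\in M$, and choose $p\ge1$ with $E^px$ so near $x$ that $d=b(x)-b(E^px)$ is bounded by $\delta$ on $[0,m]$. By induction it is bounded by $\delta$ on $(-\infty,m]$. By (3) and Lemma 1(a), $d=0$. Thus $b(x)$ has period $p$, which completes the proof.

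It remains to show that a sequence cannot come close to a periodic limit and then drift away from it. Let $Q_p$ be the monic polynomial whose zeros, all simple, are the $p$th roots of unity outside $J$. If $q$ is a multiple of $p$, put $D_{p,q}=Q_q/Q_p$. This real polynomial divides $\xi^q-1$ and has no zeros in $J$.

LEMMA 5. *If $b\in B$ fits $(w,Q_p)$ and has period $q$, a multiple of $p$, then $D_{p,q}(E)b=0$.*

PROOF. Write $b_N=\sum_{\omega^q=1}c_\omega\omega^N$. By Lemma 1(c), $c_\omega=0$ for $\omega\in J$. By (i), $b=Q_p(E)u$ for $N\ge0$, with $u$ bounded. Hence

$$\sum_{N=0}^{n-1}b_N\omega^{-N}=Q_p(\omega)\sum_{N=0}^{n-1}u_N\omega^{-N}+O(1),$$

so $c_\omega=0$ also when $Q_p(\omega)=0$. The remaining $\omega$ are the zeros of $D_{p,q}$.

Let $W(p,j)$ be the set of words $w$ with $\dim L_{Q_p}(w,I)\le j$ for every $I$. It is closed and shift invariant, and $W(p,S)$ contains all words. By (iii), $W(p,j)\subset W(q,j)$ when $p$ divides $q$. We shall prove the following assertion by induction on $j$.

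$(H_j)$ *Every $p\ge1$ has a multiple $q$ such that no nonzero element of $B$ fits $(w,Q_q)$ with $w\in W(p,j)$.*

LEMMA 6. *Suppose $j\ge1$ and $(H_{j-1})$ holds. Then for each $p$, the elements of $B$ that fit $(w,Q_p)$ for some $w\in W(p,j)$ have a common period.*

PROOF. Let $Y$ be the set of such pairs $(w,b)$ with $\sup_N|b_N|\le2$ and $|b_0|\ge1$. It is compact by (ii), and every pair with $b\ne0$ can be brought into $Y$ by translation and scaling. So it suffices to find a common period on a neighborhood of each $(w^*,b^*)\in Y$.

Apply Lemma 4 to a limit of $E^n(w^*,b^*)$ as $n\to-\infty$. This gives a periodic $y\in B$ which is itself a limit of $E^nb^*$ along a sequence $n\to-\infty$. Let $p_1$ be a period of $y$ divisible by $p$, let $q$ be the multiple of $p_1$ furnished by $(H_{j-1})$, and write $D=D_{p,q}(E)$.

We first show that there are $\delta,c,C>0$ with the following property. If $(w,b)\in Y$, $y'$ is a translate of $y$, $m\ge0$, and $n+m\le0$, then

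$$\max_{|N-n|\le m}|b_N-y'_N|\le\delta\quad\Longrightarrow\quad|(Db)_n|\le Ce^{-cm}.\tag{4}$$

Suppose not, and take counterexamples $(w^k,b^k)$ with $\delta=c=1/k$ and $C=k$. Then $m_k\to\infty$. Lemma 3, applied to the corresponding translates of $Db^k$, gives times $l_k\to-\infty$ such that

$$E^{l_k}w^k\to w,\qquad E^{l_k}b^k\to y',\qquad\lambda_kE^{l_k}Db^k\to v .$$

Here $w\in W(p,j)$, $y'$ is a translate of $y$, and $0\ne v\in B$. By (ii) and (iii), $y'$ fits $(w,Q_p)$ and $v$ fits $(w,Q_q)$. This will contradict the choice of $q$ once we show that $w\in W(p_1,j-1)$.

Suppose first that $y\ne0$. Given $I$, take $I'$ as in (iii) for the polynomial $D_{p,p_1}$, and long enough that $y'|_{I'}\ne0$. By Lemma 5, $y'|_{I'}$ is in the kernel of the map from $L_{Q_p}(w,I')$ onto $L_{Q_{p_1}}(w,I)$. The latter space therefore has dimension at most $j-1$, as required.

Suppose next that $y=0$, and that $\dim L_{Q_p}(w,I)=j$ for some $I$ with left end $a$. Let $T$ be the linear map taking $z$ to its $Q_p$-output on $I$ along $w$. For large $k$ the word $E^{l_k}w^k$ gives the same map. The restrictions of $E^{l_k}b^k$ to $I$ lie in the range of $T$ and tend to zero, so they equal $Tz^k$ with $z^k\to0$. Since $E^{l_k}w^k\in W(p,j)$, lengthening $I$ to the right cannot raise the rank of the output map along that word, and so cannot shrink its kernel. In view of (i), the output of $z^k$ along that word therefore agrees with $E^{l_k}b^k$ at all times $N\ge a$. At time $-l_k$ this gives $1\le|b_0^k|=O(\|z^k\|)$, which is impossible. Hence $w\in W(p,j-1)\subset W(p_1,j-1)$, and (4) is proved.

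We now show that $Db=0$ for all $(w,b)\in Y$ near $(w^*,b^*)$. Suppose instead that $(w^k,b^k)\to(w^*,b^*)$ in $Y$ with $Db^k\ne0$. After passing to a subsequence, we can choose times $n_k\le-k$ and translates $y^k$ of $y$ such that $d^k=b^k-y^k$ satisfies

$$|d_N^k|\le1/k\quad\text{for }|N-n_k|\le k .$$

Let $k$ be large. If $|d_N^k|\le\delta$ for all $N\le n_k$, then (4) and Lemma 1(a) give $Db^k=0$. So there is a largest $a_k<n_k$ with $|d^k_{a_k}|>\delta$, and $a_k<n_k-k$. Apply (4) to intervals inside $(a_k,n_k+k]$. Because $D_{p,q}$ divides $\xi^q-1$ and $y^k$ has period $q$, we obtain

$$|d^k_{N+q}-d^k_N|\le C'\big(e^{-c(N-a_k)}+e^{-c(n_k+k-N)}\big),\qquad a_k<N\le n_k .$$

Summing over $N,N+q,\cdots$ until the index first exceeds $n_k$ yields

$$|d^k_N|\le1/k+C''\big(e^{-c(N-a_k)}+e^{-ck}\big),\qquad a_k<N\le n_k ,$$

with $C'$ and $C''$ independent of $k$. A limit $d$ of $E^{a_k}d^k$ therefore belongs to $B$, has $|d_0|\ge\delta$, and decays geometrically as $N\to\infty$. This contradicts Lemma 1(a). Since $Db=0$ implies that $b$ has period $q$, the proof is complete.

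LEMMA 7. *There is a $q$ such that no nonzero element of $B$ fits $(w,Q_q)$ for any word $w$.*

PROOF. This is $(H_S)$ with $p=1$. Clearly $(H_0)$ holds with $q=p$. Assume $(H_{j-1})$. Given $p$, let $q$ be a common period from Lemma 6 that is divisible by $p$.

Suppose $v\in B$ fits $(w,Q_q)$ with $w\in W(p,j)$. Since $w\in W(q,j)$, Lemma 6 with $q$ in place of $p$ shows that $v$ is periodic. By (i), $v=D_{p,q}(E)b$ for $N\ge0$, where $b$ is a $Q_p$-output along $w$. Let $(w',b')$ be a limit of $E^n(w,b)$ as $n\to\infty$ through multiples of a period of $v$. Then $w'\in W(p,j)$, the sequence $b'$ is bounded and fits $(w',Q_p)$, and $D_{p,q}(E)b'=v$. By Lemma 1(b), $b'\in B$, so $b'$ has period $q$. Lemma 5 now gives $v=0$, establishing $(H_j)$.

**4. Characterizing the policies.** We can now return to one-sided reward streams.

THEOREM 1. *Fix a process with finitely many states and actions. Let $\Delta$ be an open set, symmetric about the real axis, that contains the open unit disc and a point of the unit circle. There are an integer $q\ge1$ and a number $0<\theta<1$ with the following property. For every policy $\pi$ and vector $z$ whose return $U$ extends analytically to $\Delta$,*

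$$u_N=y_N+O(\theta^N)$$

*for some sequence $y$ of period $q$.*

PROOF. Let $J$ be the part of the unit circle in $\Delta$, and take $q$ from Lemma 7. For a stream $u$ as in the theorem let $v_N=(Q_q(E)u)_N$, $N\ge0$. The generating function of $v$ is analytic in $\Delta$, since a shift replaces $U(\beta)$ by $(U(\beta)-u_0)/\beta$. It suffices to show that $v_N=O(\theta^N)$ with one $\theta<1$ for all such streams. For $Q_q$ divides $\xi^q-1$, so that then $u_{N+q}-u_N=O(\theta^N)$, and $u$ converges geometrically along each residue class modulo $q$.

If there is no such $\theta$, then for each $k$ there are $\pi^k$ and $z^k$ as in the theorem, with $\|z^k\|\le1$, for which $|v^k_m|\ge e^{-m/k}$ for infinitely many $m$. Let $K_1\subset K_2\subset\cdots$ be compact subsets of $J$ whose interiors cover $J$, and let $c_i$ be the constant of Lemma 2(b) for $K_i$. Among those $m$ choose $m_k\ge k$ so large that

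$$\max_{\omega\in K_i}|\Phi_{m_k}(E^{m_k}v^k,\omega)|\le e^{-c_im_k/2},\qquad i=1,\cdots,k .$$

Lemma 3 applies to the sequences $E^{m_k}v^k$. It gives times $l_k=m_k+o(m_k)$ such that $\lambda_kE^{l_k}v^k$ converges to a nonzero element of $B$. Since $l_k\to\infty$, we may assume that $E^{l_k}\pi^k$ converges to a word $w$. By (ii) that element fits $(w,Q_q)$, contradicting Lemma 7.

We say that the return *has a Laurent series* if, for some $R>0$ and some integer $k$, it is the sum of a convergent series $\sum_{n\ge-k}c_n\rho^n$ for $0<\rho<R$.

THEOREM 2. *For a process with finitely many states and actions, a policy $\pi$, and a vector $z$, the following are equivalent.*

(a) *The return $zV_\rho(\pi)$ has a Laurent series.*

(b) *The return continues analytically across some point of the circle $|1+\rho|=1$.*

(c) *The reward stream is essentially periodic.*

*In this case the pole at $\rho=0$ is at most simple. For a given process and a given $R>0$, one period and one geometric rate serve in* (c) *for all $\pi$ and $z$ whose return is represented by a Laurent series on $0<\rho<R$.*

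PROOF. Suppose (a) holds, and assume as we may that $R\le1$. The series is analytic for complex $\rho$ with $0<|\rho|<R$. It agrees with the return on the connected part of this set where $|1+\rho|>1$. Thus $U$ extends to the union $\Delta$ of the open unit disc and $\{(1+\rho)^{-1}:0<|\rho|<R\}$. This gives (b), and Theorem 1 gives the last assertion.

If (b) holds, then $U$ also continues across the conjugate point, because its coefficients are real. So (c) follows from Theorem 1.

If (c) holds with period $q$ and rate $\theta$, then $(1-\beta^q)U(\beta)$ is analytic for $|\beta|<1/\theta$. This gives (a) with at most a simple pole, which completes the proof.

COROLLARY 1. *If for small $\rho>0$ the return of a policy is a convergent Laurent series in $\rho^{1/k}$, then only integer powers of $\rho$ occur in it.*

PROOF. Such a series continues the return to a disc about $\rho=0$ slit along the negative axis. The slit disc contains points of the circle $|1+\rho|=1$. So Theorem 2 gives a Laurent series in $\rho$, and the two series must coincide.

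The expansion in [9] holds whatever the rewards may be. The next theorem identifies all policies that share this property. Let $s_N$ denote the state at time $N$.

THEOREM 3. *Fix the finite state and action sets, the transition probabilities, an initial distribution $z$, and a policy $\pi=(f_0,f_1,\cdots)$. The return has a Laurent series for every reward function if and only if there are a periodic policy $\sigma=(\sigma_0,\sigma_1,\cdots)$ and a $\theta<1$ such that, when $\pi$ is used,*

$$\Pr\{f_N(s_N)\ne\sigma_N(s_N)\}=O(\theta^N).\tag{5}$$

*Otherwise the circle $|1+\rho|=1$ is a natural boundary of the return for every reward function outside one proper linear subspace.*

PROOF. The reward functions for which the return has a Laurent series form a linear subspace. So the last assertion follows from the first and Theorem 2.

Let $u_N(s,a)$ be the probability of being in state $s$ and taking action $a$ at time $N$. This is the reward stream for the indicator function of $(s,a)$. If every return has a Laurent series, Theorem 2 gives $u_N(s,a)=y_N(s,a)+O(\theta^N)$, where the finitely many sequences $y(s,a)$ have a common period $q$. For $a\ne a'$ we have $u_N(s,a)u_N(s,a')=0$. Taking limits along residue classes gives $y_N(s,a)y_N(s,a')=0$. We may therefore choose $\sigma_N(s)$, with period $q$, so that $y_N(s,a)=0$ for $a\ne\sigma_N(s)$. This proves (5).

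Conversely, suppose (5) holds and put $z_N=zP^N(\pi)$. Then

$$z_{N+1}=z_NP(\sigma_N)+O(\theta^N),\qquad u_N=z_Nr(\sigma_N)+O(\theta^N).$$

Choose a period $q$ of $\sigma$ such that the recurrent classes of $A=P^q(\sigma)$ are aperiodic. The powers of $A$ then converge geometrically. We have

$$z_{nq}=zA^n+\sum_{i=0}^{n-1}\epsilon_iA^{n-1-i},\qquad\epsilon_i=O(\theta^{iq}),$$

so $z_{nq}$ converges geometrically. The same follows for $u_{nq+i}$ for each $i$. Thus $u$ is essentially periodic, and Theorem 2 completes the proof.

COROLLARY 2. *If all transition probabilities are positive, then the return of $\pi$ from an initial distribution has a Laurent series for every reward function if and only if $\pi$ is eventually periodic.*

PROOF. The probabilities $\Pr\{s_N=s\}$, $N\ge1$, are bounded away from zero. So (5) holds if and only if $f_N=\sigma_N$ for all large $N$.

Simple examples show that Theorem 2 cannot be strengthened in three natural ways.

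First, the error term in (c) is needed. Let a state offer the rewards 0 and 1 and lead with probability $\frac12$ to an absorbing state with reward 0. Every sequence $2^{-N}\epsilon_N$ with $\epsilon_N\in\{0,1\}$ is a reward stream whose return has a Laurent series.

Second, an asymptotic series is not enough in (a). With one state and rewards $\pm1$, the Thue–Morse sequence has return $\prod_{i\ge0}(1-\beta^{2^i})$. This is positive and is $O(\rho^n)$ for every $n$, so it has an asymptotic expansion to all orders but no Laurent series.

Third, the definition of a policy matters. Randomizing between the rewards $\pm1$ produces the stream $\cos N$, whose return is rational although the stream is not essentially periodic. If the states are fair coin tosses, a nonrandomized rule that consults the whole history produces the same stream to within $O(2^{-N})$, and its return again has a Laurent series. Nonrandomized rules that use the time and a fixed finite memory are covered by Theorem 2, since the memory may be included in the state.

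Because the proof uses compactness, it gives no explicit values for $q$ and $\theta$. It also uses in an essential way that the $P(f)$ are Markov matrices. We do not know whether there is a corresponding dichotomy, on the circle of convergence, for products of arbitrary matrices from a finite set.
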